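# Breakdown of a Bregman projection algorithm and a lower bound for inconsistent problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shrinking Bregman projection algorithm for a maximal monotone operator and a generalized equilibrium problem is examined without assuming a common solution. For constant parameters, in dimension at least two, and under the usual convexity, smoothness and coercivity assumptions, it is well defined for all data if and only if its kernel is quadratic. A lower bound for all algorithms is then proved for the kernel $\|x\|_p^p/p$, where $1<p<\infty$ and $p\ne2$. For $d\ge18$ and small $\varepsilon$, finding an $\varepsilon$-fixed point of two successive Bregman projections in the unit ball of $\ell_p^d$ takes $\varepsilon^{-\Theta(d)}$ oracle calls in the worst case, even with randomization. If the two sets meet, or if $p=2$, a number of calls independent of $d$ suffices.

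**Keywords.** Bregman projection; Inconsistent problem; Monotone operator; Oracle complexity.

**2020 Mathematics Subject Classification.** 47H05, 47J25, 90C60.

## 1. Introduction

The shrinking projection method of Takahashi, Takeuchi and Kubota [2] forces strong convergence by discarding a half-space at each step. It and related methods have been carried to Banach spaces; see [3]-[6]. Yuan [1] applied it to the map $T$ obtained by following a relaxed Bregman resolvent of a monotone operator with the resolvent of a generalized equilibrium problem. He proved strong convergence when the two problems have a common solution. The common solutions are then the fixed points of $T$.

In Hilbert spaces, with constant parameters, that assumption can be dropped. The map $T$ is nonexpansive, and its fixed points serve as generalized solutions; see [7], [8]. The method converges whenever a fixed point exists [2], and it is well defined even if none does (compare [9]). Bregman analogues of [7] are known when projections in the first and second argument of the distance are alternated [10], [11], and for iterative proportional fitting [12]. They do not cover the algorithm of [1], which acts twice in the first argument and allows general data.

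This paper determines for which kernels the assumption can be dropped, and what dropping it costs in $\ell_p^d$. For constant parameters and dimension at least two, every nonquadratic kernel allowed in [1] has data on which the algorithm produces an empty set, although $T$ has a fixed point. For smooth separable nonquadratic kernels, we show that every self-map of a cube that is Lipschitz-close to the identity is, after a change of variables, a product of two Bregman projections. This gives the lower bound stated in the abstract, which exhaustive search matches up to the constant in the exponent. We know of no earlier result of either kind.

The lower bound uses the hidden-path construction of Hirsch, Papadimitriou and Vavasis [13], which was extended to randomized methods in [14] and to the Euclidean norm in [15]. Random vertices are revealed successively, in the manner of [16]. We prove the version that we need. The new step is its realization by convex sets.

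Section 2 contains notation and four lemmas. The theorems and their consequences are in Section 3.

## 2. Preliminaries

Let $E$ be a real reflexive Banach space. A convex function $g:E\to\mathbb R$ is called *admissible* if it is strongly coercive and is bounded, uniformly convex and uniformly smooth on bounded sets. These are the kernels of [1]. It is called *quadratic* if $\nabla g$ is affine. Put
$$D_g(x,y)=g(x)-g(y)-\langle x-y,\nabla g(y)\rangle .$$
For admissible $g$, the map $\nabla g:E\to E^*$ is a bijection with inverse $\nabla g^*$, and both maps are bounded and uniformly continuous on bounded sets. For bounded sequences, $D_g(x_n,y_n)\to0$ if and only if $\|x_n-y_n\|\to0$; see [1], [17].

The Bregman projection $w=Proj_K^gx$ onto a nonempty closed convex set $K$ is characterized by
$$w\in K,\qquad \langle z-w,\nabla g(x)-\nabla g(w)\rangle\le0\quad\forall z\in K.\tag{2.1}$$
Equivalently, $w\in K$ and $D_g(z,w)+D_g(w,x)\le D_g(z,x)$ for all $z\in K$.

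By *data* we mean a nonempty closed convex set $C$, a maximal monotone operator $A$ with $Dom(A)\subset C$, a continuous monotone map $B:C\to E^*$, a lower semicontinuous convex function $\varphi:C\to\mathbb R$, and a bifunction $f:C\times C\to\mathbb R$ satisfying:

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Put $F(x,y)=f(x,y)+\langle y-x,Bx\rangle+\varphi(y)-\varphi(x)$. Let $\Omega$ be the set of zeros $x$ of $A$ with $F(x,\cdot)\ge0$ on $C$. It may be empty.

Fix $r,s>0$ and $\alpha\in[0,1)$, and write $\lambda=1-\alpha$. Let $J_s=(\nabla g+sA)^{-1}\nabla g$, and let $S_ry$ be the point $u\in C$ with
$$rF(u,z)+\langle z-u,\nabla g(u)-\nabla g(y)\rangle\ge0\quad\forall z\in C.$$
Both maps are single-valued and defined on $E$; see [1], [4], [5]. If $P$ is either of them or a Bregman projection, monotonicity gives
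$$D_g(Px,Px')+D_g(Px',Px)\le\langle Px-Px',\nabla g(x)-\nabla g(x')\rangle.\tag{2.2}$$
With strong coercivity, this shows that $P$ is bounded on bounded sets, and then that it is continuous. So
$$T=S_r\nabla g^*(\alpha\nabla g+\lambda\nabla g\,J_s)$$
is continuous. With constant parameters, the algorithm of [1] is
$$\begin{cases}x_1\in C_1=C,\\ C_{n+1}=\{z\in C_n:D_g(z,Tx_n)\le D_g(z,x_n)\},\\ x_{n+1}=Proj^g_{C_{n+1}}x_1.\end{cases}\tag{2.3}$$
The sets $C_n$ are closed and convex. We say that the algorithm *breaks down* if one of them is empty.

For $z\in\Omega$, the standard resolvent estimates give $D_g(z,Tx)\le D_g(z,x)-\lambda D_g(J_sx,x)$. Hence $\Omega\subset C_n$, and the fixed point set $Fix(T)$ equals $\Omega$ when $\Omega\neq\emptyset$. The first lemma isolates another part of the argument of [1].

**Lemma 2.1.** *If (2.3) does not break down, then*
$$\sum_{i=1}^nD_g(x_{i+1},x_i)\le D_g(x_{n+1},x_1),\qquad D_g(x_{i+1},Tx_i)\le D_g(x_{i+1},x_i).$$
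*If, in addition, $\{x_n\}$ is bounded, it converges strongly to a point of $Fix(T)\cap\bigcap_nC_n$.*

**Proof.** For $m\ge n$ we have $D_g(x_m,x_n)\le D_g(x_m,x_1)-D_g(x_n,x_1)$. This gives the first inequality, and shows that $\{x_n\}$ is Cauchy if it is bounded. The second inequality holds because $x_{i+1}\in C_{i+1}$. It shows that $\{Tx_n\}$ has the same limit, which is therefore fixed. ∎

**Lemma 2.2.** *Let $C$ be bounded, let $B$ be bounded on $C$, and let $\Delta\subset C$ be nonempty, closed and convex. Take $f=0$ and $\varphi=L\operatorname{dist}(\cdot,\Delta)$, with $L$ sufficiently large. Then, for every $x\in C$, the point $u=Tx$ is characterized by $u\in\Delta$ and*
$$\langle z-u,\ rBu+\nabla g(u)-\alpha\nabla g(x)-\lambda\nabla g(J_sx)\rangle\ge0\quad\forall z\in\Delta.$$

**Proof.** This inequality defines a resolvent on $\Delta$, so it has a unique solution $u$. Let $\xi$ be the functional in it. If $rL\ge r\sup_C\|B\|+2\sup_C\|\nabla g\|$, then $\|\xi\|\le rL$. For $z\in C$ and $z'\in\Delta$ we get $\langle z-u,\xi\rangle\ge-rL\|z-z'\|$. Thus $\langle z-u,\xi\rangle+r\varphi(z)-r\varphi(u)\ge0$, which means that $u=Tx$. ∎

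In particular, let $B=0$ and let $A=N_K$ be the normal cone of a nonempty closed convex set $K\subset C$. Then $\Omega=K\cap\Delta$, and $T$ equals
$$T_{K,\Delta}=Proj^g_\Delta\,(\nabla g)^{-1}\big(\alpha\nabla g+\lambda\nabla g\,Proj_K^g\big)\tag{2.4}$$
on $C$. For $\alpha=0$, this is the map of alternating Bregman projections.

We shall also use (2.4) for $g(x)=\sum_{i=1}^d\gamma(x_i)$ and compact convex sets $K,\Delta\subset I^d$, under the following condition:

(S) $I$ is an open interval, $\gamma\in C^\infty(I)$, and $\gamma''$ is positive and not constant.

Examples on $(0,\infty)$ are $t^p/p$ for $1<p\ne2$, the entropy $t\log t-t$, and $-\log t$.

**Lemma 2.3.** *Assume (S), and put $G(z)=\gamma(z_1)+\gamma(z_2)+\gamma(z_3)$ and $e=(1,-1,1)$. There are constants $m,c,M,\theta>0$ and $\theta_0\in\mathbb R$, a closed Euclidean ball $Q\subset I^3$, a smooth regular parametrization $x:[-1,1]\to I^3$ of a segment parallel to $e$, and a smooth map $w:[-1,1]\times[-2,2]\to Q$ with the following properties. Put*
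$$h(t,u;z)=\langle z-w(t,u),\nabla G(x(t))-\nabla G(w(t,u))\rangle+m\|z-w(t,u)\|_2^2.$$
*Then, for all parameter values and all $z,z'\in Q$,*

(1) $\langle e,\nabla G(x(t))\rangle=\theta_0+\theta t$ *and* $\langle e,\nabla G(w(t,u))\rangle=\theta_0+\theta(t+u)$;

(2) $h(t,u;w(t',u'))\le-c(t-t')^2+M(u-u')^2$;

(3) $\partial_t^2h(t,0;z)\le-2c$;

(4) $|h(t,u;z)-h(t,0;z')|\le M(|u|+\|z-z'\|_2)$.

**Proof.** The surface $w$ will be an envelope of Bregman spheres centered on the segment. We work near the origin with $\theta=1$ and rescale at the end.

Choose $b,b'\in I$ such that $\mu=\gamma''(b)$ differs from $\nu=\gamma''(b')$. Put $x^0=(b,b,b)$ and $w^0=(b',b',b)$. Then $\nabla G(x^0)-\nabla G(w^0)$ is a nonzero multiple of $(1,1,0)$, so it is orthogonal to $e$. Parametrize $x^0+\mathbb Re$ near $x^0$ so that $x(0)=x^0$ and $\xi(t)=\nabla G(x(t))$ satisfies $\langle e,\xi(t)-\xi(0)\rangle=t$. Then $\xi'(0)=e/3$.

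Consider the equations
$$G(w)-\langle w,\xi(t)\rangle=\beta(t),\qquad-\langle w,\xi'(t)\rangle=\beta'(t),\qquad\langle e,\nabla G(w)-\xi(0)\rangle=t+u.\tag{2.5}$$
Here $\beta$ is a quadratic polynomial. We choose $\beta(0)$ and $\beta'(0)$ so that $w^0$ is a solution at $t=u=0$, and leave $\beta''$ free.

Let $G''=\operatorname{diag}(\nu,\nu,\mu)$ be the Hessian at $w^0$. At the base point, the $w$-gradients of the three equations are nonzero multiples of $(1,1,0)$, $e$ and $G''e=(\nu,-\nu,\mu)$. They are independent because $\mu\ne\nu$. So (2.5) has a smooth local solution $w(t,u)$, and (1) holds.

Put $a(t,u)=\xi(t)-\nabla G(w(t,u))$. Differentiating the first equation and using the second gives
$$\langle w_t,a\rangle=\langle w_u,a\rangle=0\quad\text{identically}.\tag{2.6}$$
At the origin, $w_t$ lies on the line $\{(y,-y,y'):2\nu y+\mu y'=1\}$. By the second equation, any point of this line is obtained for a suitable $\beta''$. On this line,
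$$\langle w_t,a_t\rangle=\langle w_t,e/3-G''w_t\rangle$$
is a strictly concave function of $w_t$. It vanishes at the two distinct points $e/(2\nu+\mu)$ and $(G'')^{-1}e/3$. Choose $\beta''$ so that $w_t$ is their midpoint. Then $\langle w_t,a_t\rangle>0$, so for small $m>0$ we can define $c>0$ by
$$-4c=-\langle w_t,a_t\rangle+2m\|w_t\|_2^2\quad\text{at the origin}.$$

By (2.6), the function $(t',u')\mapsto h(t,u;w(t',u'))$ and its gradient vanish at $(t,u)$. Also $\langle w_{tt},a\rangle=-\langle w_t,a_t\rangle$. Hence, when all four variables are zero, the first diagonal entry of its Hessian is $-4c$. For large $M$, that Hessian is strictly below $\operatorname{diag}(-2c,2M)$, and it remains so nearby. Taylor's formula gives (2) locally.

The same identity gives $\partial_t^2h(0,0;w^0)=-4c$. So (3) holds for small $t$ and for $z$ in a small ball $Q$ about $w^0$. Finally, substitute $(\theta t,\theta u)$ for $(t,u)$ with small $\theta$, replace $c$ by $c\theta^2$, and enlarge $M$ so that (4) holds. ∎

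From now on, $\Lambda=[-1,1]^k$. On both $\mathbb R^k$ and $\mathbb R^{3k}$ we use the norm $|y|=\|y\|_2/\sqrt k$, unless another is indicated.

Let $0<\rho\le1/2$, $N\ge2$, $\zeta_0=0$ and $\zeta_1,\dots,\zeta_N\in\Lambda$. Let $\Gamma:\mathbb R\to\Lambda$ be the path with $\Gamma(i)=\zeta_i$ that is affine between consecutive integers and constant on $(-\infty,0]$ and on $[N,\infty)$. It is $2$-Lipschitz. Call it *separated* if
$$|\Gamma(\tau')-\chi\Gamma(\tau)|>8\rho\quad\text{whenever }0\le\tau\le\tau'-2\le N-2,\ \ 0\le\chi\le1.\tag{2.7}$$

**Lemma 2.4.** *To each separated path one can assign a map $V:\Lambda\to\Lambda$ such that:*

(1) *$V$ is $L_0\rho^{-2}$-Lipschitz, where $L_0$ is an absolute constant;*

(2) *$|V(t)-t|\ge\rho/2$ if $\operatorname{dist}(t,\Gamma([N-2,N]))>\rho$;*

(3) *if $1\le j\le N-4$ and $\operatorname{dist}(t,\Gamma([j,N]))>4\rho$, then $V(t)$ is unchanged when the path is stopped at $\zeta_{j+4}$.*

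**Proof.** Let $d_\Gamma(t)$ be the distance from $t$ to the path. For $d_\Gamma(t)<3\rho$, put
$$\omega(t,\tau)=(4\rho-|t-\Gamma(\tau)|)_+,\qquad \ell(t)=\frac{\int_0^N\tau\,\omega(t,\tau)\,d\tau}{\int_0^N\omega(t,\tau)\,d\tau}.$$
Fix $\tau_0\in[0,N]$ and let $|t-\Gamma(\tau_0)|<3\rho$. By (2.7), only parameters with $|\tau-\tau_0|<2$ contribute, so
$$|\ell(t)-\tau_0|<2.\tag{2.8}$$
On this ball, $\ell-\tau_0$ is a quotient of two $4$-Lipschitz functions. The denominator is at least $\rho^2/8$, since $\omega\ge\rho/2$ for $|\tau-\tau_0|\le\rho/4$. So $\ell$ is locally $96\rho^{-2}$-Lipschitz.

Let $\sigma=4$ on $[0,\rho/2]$ and $\sigma=-4$ on $[\rho,\infty)$. Let $\chi=1$ on $[0,\rho]$ and $\chi=0$ on $[2\rho,\infty)$. Interpolate both linearly, and set
$$V(t)=\chi(d_\Gamma(t))\,\Gamma\big(\ell(t)+\sigma(d_\Gamma(t))\big),$$
with $V(t)=0$ for $d_\Gamma(t)\ge2\rho$. The local bounds and the convexity of $\Lambda$ give (1).

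Assertion (2) is clear if $d_\Gamma(t)\ge\rho/2$ and $V(t)$ lies on the path, which contains $0$. Two cases remain. Let $\Gamma(\tau_0)$, with $\tau_0\in[0,N]$, be nearest to $t$.

- If $d_\Gamma(t)<\rho/2$, then $\tau_0<N-2$. By (2.8), $V(t)=\Gamma(\tau')$ with $\tau_0+2\le\tau'\le N$.
- If $\rho<d_\Gamma(t)<2\rho$ and $\ell(t)>4$, then $V(t)=\chi\Gamma(\tau)$ with $0\le\tau\le\tau_0-2$.

In both cases (2.7) gives $|V(t)-t|\ge6\rho$.

Under the hypothesis of (3), the quantities $\min\{d_\Gamma(t),4\rho\}$ and $\ell(t)$ involve only $\Gamma|_{[0,j]}$. Moreover $\ell(t)+\sigma\le j+4$ wherever $\ell$ is defined. This proves (3). ∎

## 3. Main results

**Theorem 3.1.** *Let $E$ be a reflexive Banach space of dimension at least two, and let $g$ be admissible. Fix $\alpha\in[0,1)$ and $r,s>0$. The following are equivalent.*

(1) *Algorithm (2.3) does not break down for any data and any $x_1\in C$.*

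(2) *For all data with $Fix(T)\ne\emptyset$ and all $x_1\in C$, it generates a sequence converging strongly to a fixed point of $T$.*

(3) *$g$ is quadratic.*

*If these conditions hold, $E$ is isomorphic to a Hilbert space.*

**Proof.** The implications from (3) are essentially known [2], [9]. If $g$ is quadratic, uniform convexity gives an equivalent Hilbert norm with $D_g(x,y)=\frac12\|x-y\|^2$. By (2.2), $T$ is nonexpansive in this norm.

Given $x_1,\dots,x_n$, let $P$ be the metric projection onto the convex hull of the points $x_i$ and $Tx_i$. By Brouwer's theorem, some $z$ in this hull satisfies $z=PTz$. Then $\|z-Tx_i\|=\|PTz-PTx_i\|\le\|z-x_i\|$ for all $i$, so $z\in C_{n+1}$. This proves (1). Since $Fix(T)\subset C_n$, the iterates are bounded when $Fix(T)\neq\emptyset$, and Lemma 2.1 gives (2).

Now let $g$ be nonquadratic. We construct data with $C$ bounded, $Fix(T)\ne\emptyset$ and $Fix(T)\cap C_2=\emptyset$. By Lemma 2.1 the algorithm then breaks down, so (1) and (2) both fail.

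First, for $a\in E^*$ put $\Phi_ax=\nabla g^*(\nabla g(x)-a)$. We claim that there are $a,\bar x,x_1$ for which
$$e_1=x_1-\bar x,\qquad e_2=\Phi_ax_1-\Phi_a\bar x$$
are linearly independent. Suppose not. For each $a$ we can then write $\Phi_ax-\Phi_a0=c(x)x$ for $x\neq0$. For independent $x,y$, the relation $c(x)x-c(y)y\in\mathbb R(x-y)$ gives $c(x)=c(y)$. As $\dim E\ge2$, the function $c$ is constant. For $a\ne0$ the map $\Phi_a$ has no fixed point, so $c=1$. Thus $\nabla g^*(\xi-a)-\nabla g^*(\xi)$ does not depend on $\xi$. The continuous map $\nabla g^*$ is therefore affine, a contradiction.

Next, we define the data. Write $\Phi=\Phi_a$ and $\bar w=\Phi\bar x$. Choose $e_1^*,e_2^*\in E^*$ biorthogonal to $e_1,e_2$, and put
$$Rz=\langle z,e_1^*\rangle e_2^*-\langle z,e_2^*\rangle e_1^*,$$
so that $\langle z,Rz\rangle=0$. For $z=\bar x+\sigma e_1+\tau e_2$, put $[z]=(\sigma^2+\tau^2)^{1/2}$. Let $\Delta$ be the disc $\{[z]\le2\}$.

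For $\eta>0$, let $A_0w=s^{-1}(a+\eta R(w-\bar w))$. Its resolvent $w=w(x)$ satisfies
$$\nabla g(w)=\nabla g(x)-a-\eta R(w-\bar w).\tag{3.1}$$
Hence
$$g(w)-g(\bar w)\le\langle w-\bar w,\nabla g(w)\rangle=\langle w-\bar w,\nabla g(x)-a\rangle.$$
By strong coercivity, there is a closed ball $C\supset\Delta$, independent of $\eta$, which contains $w(x)$ for all $x\in\Delta$. It follows from (3.1) that $w(x)\to\Phi x$ uniformly on $\Delta$ as $\eta\to0$.

Put $A=A_0+N_C$. This operator is maximal monotone [18], its domain is $C$, and $J_sx=w(x)$ on $\Delta$. For a number $\kappa\ge1$ to be chosen, put
$$rBu=-\lambda a+\lambda\eta\kappa R(u-\bar x),$$
and take $f,\varphi$ as in Lemma 2.2. Then $T(C)\subset\Delta$. For $x\in\Delta$, the point $u=Tx$ is characterized by
$$\big\langle z-u,\ \nabla g(u)-\nabla g(x)+\lambda\eta R\big(w(x)-\bar w+\kappa(u-\bar x)\big)\big\rangle\ge0\quad\forall z\in\Delta.\tag{3.2}$$
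Since $w(\bar x)=\bar w$, we have $T\bar x=\bar x$.

Next, we locate all fixed points. For $x\in\Delta$, the minimum of $\langle z-x,R(x-\bar x)\rangle$ over $z\in\Delta$ is $-2[x]$. So (3.2) gives
$$\kappa[x]\le M_0\|w(x)-\bar w\|\quad\forall x\in Fix(T),\qquad M_0=\|R\|\operatorname{diam}\Delta.$$
Choose $\rho_0>0$ such that $M_0\|\Phi x-\bar w\|\le1/8$ for $[x]\le\rho_0$. Then fix $\kappa\ge1$ with $\kappa\rho_0\ge M_0\operatorname{diam}C$. Every fixed point has $[x]\le\rho_0$. Using the inequality again, we obtain for all small $\eta$
$$\kappa[x]\le1/4\quad\forall x\in Fix(T).\tag{3.3}$$

Finally, we examine the first cut. Let $u=Tx_1$. Taking $z=x=x_1$ in (3.2) shows that $u\to x_1$ as $\eta\to0$. So, for small $\eta$, the point $u$ is in the relative interior of $\Delta$, and the functional in (3.2) vanishes on $e_1$ and $e_2$. For $z=\bar x+\sigma e_1+\tau e_2\in\Delta$, it follows that
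$$\begin{aligned}D_g(z,u)-D_g(z,x_1)&=D_g(x_1,u)+\langle z-x_1,\nabla g(x_1)-\nabla g(u)\rangle\\&\ge\lambda\eta\,\big\langle z-x_1,R\big(w(x_1)-\bar w+\kappa(u-\bar x)\big)\big\rangle.\end{aligned}$$
As $\eta\to0$, the last pairing converges, uniformly in $z$, to
$$\langle z-x_1,R(e_2+\kappa e_1)\rangle=1-\sigma+\kappa\tau.$$
By (3.3), this is at least $1/2$ at every fixed point. Hence $Fix(T)\cap C_2=\emptyset$ for small $\eta$. ∎

The next theorem shows that, under (S), the difficulty lies in the map $T$ itself and arises already for two convex sets.

**Theorem 3.2.** *Assume (S). There is $\delta>0$, depending only on $\gamma$, with the following property. For every $k$ there are a $k$-dimensional cube $\Delta\subset I^{3k}$ and a diffeomorphism $X:\Lambda\to\Delta$ such that, whenever $U:\Lambda\to\Lambda$ and $U-Id$ is $\delta$-Lipschitz, some compact convex set $K_U\subset I^{3k}$ satisfies*
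$$T_{K_U,\Delta}\circ X=X\circ(\alpha\,Id+\lambda U)\quad\text{for every }\alpha\in[0,1).$$
*In particular, $Proj_\Delta^gProj_{K_U}^g=XUX^{-1}$ on $\Delta$.*

**Proof.** We use Lemma 2.3 and write points of $\mathbb R^{3k}$ as $k$ blocks in $\mathbb R^3$. Put $X(t)=(x(t_j))_{j\le k}$, $\Delta=X(\Lambda)$ and $\delta=\sqrt{c/M}$. For $v=U-Id$, define
$$W(t)=\big(w(t_j,v_j(t))\big)_{j\le k},\qquad H_U(t,z)=\frac1k\sum_{j=1}^kh(t_j,v_j(t);z_j),$$
$$\Psi_U(z)=\max_{t\in\Lambda}H_U(t,z),\qquad K_U=\{z\in Q^k:\Psi_U(z)\le0\}.$$
The set $K_U$ is compact and convex. By Lemma 2.3(2),
$$H_U(t,W(t'))\le-c|t-t'|^2+M|v(t)-v(t')|^2\le0,$$
so $W(t')\in K_U$ for every $t'$. For $z\in K_U$,
$$\langle z-W(t),\nabla g(X(t))-\nabla g(W(t))\rangle\le kH_U(t,z)\le0.$$
Thus $Proj^g_{K_U}X(t)=W(t)$ by (2.1).

Let $\nabla g(y)=\alpha\nabla g(X(t))+\lambda\nabla g(W(t))$, and note that $t+\lambda v(t)\in\Lambda$. By Lemma 2.3(1), each block of $\nabla g(y)-\nabla g(X(t+\lambda v(t)))$ is orthogonal to $e$. Hence $Proj^g_\Delta y=X(t+\lambda v(t))$. ∎

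A *query* to an unknown compact convex set $K$ names a continuous strictly convex function on a known convex set containing $K$, and receives its exact minimizer on $K$. This includes Bregman projections for any kernel. A *method* chooses its queries adaptively, possibly at random, and then outputs a point. Its other computations are unrestricted.

**Theorem 3.3.** *Assume (S) and fix $\alpha\in[0,1)$. There is $\varepsilon_0>0$, depending only on $\gamma$ and $\alpha$, such that the following holds for $k\ge6$ and $0<\varepsilon\le\varepsilon_0$. Let $\Delta$ be the cube of Theorem 3.2. For every method that makes at most $\varepsilon^{-k/70}$ queries and outputs $x\in\Delta$, there is a compact convex set $K\subset I^{3k}$ for which*
$$\Pr\big(|x-T_{K,\Delta}x|\le\varepsilon\big)\le\varepsilon^{k/70}.$$

**Proof.** Put $\rho=\varepsilon^{1/7}$. All smallness conditions on $\rho$ below are independent of $k$. Let $\mathcal U$ consist of the maps $U$ of Theorem 3.2 with $\sup|U-Id|\le\eta:=2\rho^5$.

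First, we show that a query reveals only local information. More precisely, each query $\phi$ determines a point $q\in\Lambda$ such that
$$U,U'\in\mathcal U,\ \ U=U'\text{ on }\{t\in\Lambda:|t-q|\le\rho\}\ \Longrightarrow\ \operatorname*{argmin}_{K_U}\phi=\operatorname*{argmin}_{K_{U'}}\phi.\tag{3.4}$$
By Lemma 2.3(4),
$$|H_U(t,z)-H_{Id}(t,z')|\le M(\eta+|z-z'|)\quad\forall z,z'\in Q^k.\tag{3.5}$$
Let $z_U$ and $\bar z$ minimize $\phi$ on $K_U$ and $K_{Id}$, respectively. The functions $\Psi_U-m|\cdot|^2$ and $\Psi_{Id}-m|\cdot|^2$ are convex and differ by at most $M\eta$ on $Q^k$. So, at the midpoint of $z_U$ and $\bar z$, both $\Psi_U$ and $\Psi_{Id}$ are at most
$$\frac{M\eta}2-\frac m4|z_U-\bar z|^2.$$
If $z_U\ne\bar z$, strict convexity of $\phi$ prevents this midpoint from lying in both sets. Hence $|z_U-\bar z|\le\eta_1:=\sqrt{2M\eta/m}$.

Let $q$ maximize $H_{Id}(\cdot,\bar z)$ on $\Lambda$. By Lemma 2.3(3),
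$$H_{Id}(t,\bar z)\le H_{Id}(q,\bar z)-c|t-q|^2.$$
For small $\rho$ we have $2M(\eta+\eta_1)<c\rho^2$. By (3.5), if $z\in Q^k$ and $|z-\bar z|\le\eta_1$, the maximum defining $\Psi_U(z)$ is then attained where $|t-q|\le\rho$. So the two sets in (3.4) agree on the ball $|z-\bar z|\le\eta_1$. This ball contains both minimizers, which proves (3.4).

Next, we choose $K$ at random. Put $n=\lfloor\rho^{-k/10}\rfloor$ and $N=5n+3$. Let $\zeta_1,\dots,\zeta_N$ be independent and uniform in $\Lambda$. For $2\le j\le N$, let $V_j$ be the map of Lemma 2.4 for the path stopped at $\zeta_j$, or the identity if that path is not separated. For small $\rho$,
$$U_j=Id+\rho^5(V_j-Id)\in\mathcal U.$$
Write $K_j=K_{U_j}$, and take $K=K_N$. By averaging, it suffices to bound the probability of success of a deterministic method with exactly $n$ queries.

Consider an auxiliary run in which the $i$th query is answered using $K_{5i}$. Let $q_i$ be the point given by (3.4) for that query, and let $X(q_{n+1})$ be the output. Then $q_i$ depends only on $\zeta_1,\dots,\zeta_{5i-5}$. Let $\mathcal E$ be the event that the path is separated and
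$$\operatorname{dist}\big(q_i,\Gamma([5i-4,N])\big)>5\rho\qquad(1\le i\le n+1).\tag{3.6}$$

We estimate the probability that $\mathcal E$ fails. By the volume formula for Euclidean balls, a uniform point of $\Lambda$ lies in a given $|\cdot|$-ball of radius $R$ with probability at most $(3R)^k$.

Suppose that (2.7) fails. Round $\tau,\tau',\chi$, with errors at most $\rho/2$, to fixed grids of at most $2N/\rho$ points each. We get $|\Gamma(\tau')-\chi\Gamma(\tau)|\le11\rho$ with $\tau'\ge\tau+3/2$. A vertex whose index is nearest to $\tau'$ has coefficient at least $1/2$ in $\Gamma(\tau')$ and does not occur in $\Gamma(\tau)$. Conditioning on the other vertices bounds the probability by $(66\rho)^k$ for each grid triple.

In the same way, (3.6) fails for a given $i$ with probability at most $(2N/\rho)(36\rho)^k$. Since $N\le8\rho^{-k/10}$ and $k\ge6$, we obtain for small $\rho$
$$\Pr(\mathcal E^c)\le2(2N/\rho)^3(66\rho)^k\le2^{13}\,66^k\rho^{k/5}\le\rho^{k/10}=\varepsilon^{k/70}.$$

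Finally, suppose that $\mathcal E$ occurs. By Lemma 2.4(3), $V_N=V_{5i}$ on $\{|t-q_i|\le\rho\}$ for each $i\le n$. By (3.4) and induction, the true run on $K_N$ coincides with the auxiliary run. Its output is therefore $x=X(q_{n+1})$. Since $5(n+1)-4=N-2$, Lemma 2.4(2) gives $|V_N(q_{n+1})-q_{n+1}|\ge\rho/2$. Let $c_0>0$ be the least speed of the parametrized segment in Lemma 2.3. By Theorem 3.2, for small $\rho$,
$$|x-T_{K,\Delta}x|\ge c_0\lambda\rho^6/2>\rho^7=\varepsilon.$$
So the method fails on $\mathcal E$. ∎

For $\ell_p^d$ we obtain matching bounds, up to the constant in the exponent.

**Corollary 3.4.** *Let $1<p<\infty$ and $g=\|\cdot\|_p^p/p$ on $\ell_p^d$. Let $K$ and $\Delta$ be nonempty closed convex subsets of the unit ball $C$, with $\Delta$ known. Consider the task of finding $x\in C$ with $\|x-T_{K,\Delta}x\|_p\le\varepsilon$. There are positive constants $c_1,c_2,c_3,\varepsilon_1$, depending only on $p$ and $\alpha$, such that the following hold for $0<\varepsilon\le\varepsilon_1$.*

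(1) *If $p=2$ or $K\cap\Delta\ne\emptyset$, algorithm (2.3) finds such a point within $c_1\varepsilon^{-\max\{p,2\}}$ steps.*

(2) *In every case, $\varepsilon^{-c_2d}$ queries to $K$ suffice.*

(3) *If $p\ne2$ and $d\ge18$, every method with at most $\varepsilon^{-c_3d}$ queries succeeds with probability at most $\varepsilon^{c_3d}$ on some pair $K,\Delta$.*

**Proof.** On the unit ball, the standard inequalities
$$D_g(x,y)\ge b_p\|x-y\|_p^{\max\{p,2\}},\qquad\|\nabla g(x)-\nabla g(y)\|_*\le b_p'\|x-y\|_p^{\min\{p-1,1\}}$$
hold with positive constants independent of $d$; see [19]. With (2.2), they show that $T=T_{K,\Delta}$ satisfies $\|Tx-Ty\|_p\le L\|x-y\|_p^\beta$ on $C$, where $L$ and $\beta\in(0,1]$ depend only on $p$.

In case (1) there is no breakdown, by Theorem 3.1 or because $\Omega\subset C_n$. (The quadratic part of that proof needs no restriction on the dimension.) Lemma 2.1 gives $i\le n$ with $D_g(x_{i+1},Tx_i)\le D_g(x_{i+1},x_i)=O(1/n)$. This proves (1).

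For (2), $T$ has a fixed point by Brouwer's theorem. Evaluate $T$ on an $\varepsilon^{2/\beta}$-net of $C$ with at most $(3\varepsilon^{-2/\beta})^d$ points. One of them is moved by at most $\varepsilon^{2/\beta}+L\varepsilon^2\le\varepsilon$.

For (3), take $k=\lfloor d/3\rfloor\ge d/4$ and $\gamma(t)=t^p/p$ on $I=(0,1)$. Multiply the sets of Theorem 3.3 by $(3k)^{-1/p}$ and append zero coordinates. They now lie in $C$, and by homogeneity this operation commutes with (2.4).

Suppose that $\|x-Tx\|_p\le\varepsilon$. The point $x'\in\Delta$ nearest to $x$ is found without queries, and it satisfies $\|x'-Tx'\|_p\le2\varepsilon+L\varepsilon^\beta$. Let $y$ be its residual before scaling. The coordinates of $y$ lie in $[-1,1]$, so
$$\frac{|y|^2}3\le\frac{\|y\|_1}{3k}\le(3k)^{-1/p}\|y\|_p\le2\varepsilon+L\varepsilon^\beta.$$
Thus $|y|\le\varepsilon^{\beta/3}$ for small $\varepsilon$. Theorem 3.3 gives (3) with $c_3=\beta/840$. ∎

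Theorem 3.2 also shows that the convergence theorem of Cheney and Goldstein [7] fails for every kernel satisfying (S), including the entropy on the positive orthant.

**Corollary 3.5.** *Assume (S), and let $\Delta$ be the cube of Theorem 3.2. Every nonempty closed subset of $\Delta$ is the fixed point set of $Proj^g_\Delta Proj^g_K$ for some compact convex set $K$. For $k=2$, there is such a set $K\subset I^6$ for which an orbit of this map is dense in a simple closed curve.*

**Proof.** For a closed set $Z\subset\Lambda$ containing a point $t^0$, take $U(t)=t+\eta\operatorname{dist}(t,Z)(t^0-t)$. For the second assertion, let $U$ rotate $t$ about the origin through the angle $\eta(1-\|t\|_2)_+$, and start on a circle where this angle is an irrational multiple of $\pi$. Theorem 3.2 applies to both maps for small $\eta>0$. ∎

For the squared norm, Theorem 3.1 becomes a characterization of Hilbert spaces.

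**Corollary 3.6.** *Let $E$ be uniformly convex and uniformly smooth, with $\dim E\ge2$, and let $g=\|\cdot\|^2$. Fix $\alpha\in[0,1)$ and $r,s>0$. Then (2.3) is well defined for all data and all $x_1\in C$ if and only if $E$ is a Hilbert space.*

**Proof.** The kernel is admissible, and it is quadratic exactly when the norm comes from an inner product. ∎
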